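# How Many States Are Needed to Approximate the Transient Distributions of the M/G/1 Workload Process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michel and Siegle approximate the transient distributions of the M/G/1 workload by a finite Markov chain whose states are lifted to distributions on the half-line. This paper determines how many states are needed to keep a fixed Wasserstein error up to a large time $T$, when the chain and the lifts can be chosen freely. We assume a fixed initial workload, job sizes with a finite fourth moment, and a time step $\Delta\in[0,1]$, where $\Delta=0$ means continuous time. The optimal number of states is bounded for a stable queue and is of order $\log^2T$ at critical load. In overload with non-lattice job sizes, it is asymptotic to $T/(\Delta+\sigma^2/m^2)$, where $m$ and $\sigma^2$ are the mean and variance of the net input per time unit. In overload with lattice job sizes and a small enough error, it is of order $T^2/(1+\Delta T)$. For the overloaded M/D/1 queue, the size of the Michel–Siegle chain is then of optimal order among chains with its time step.

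## 1 Introduction

A Markov process with continuous state space becomes accessible to formal methods once it is replaced by a finite Markov chain with a guaranteed error. Michel and Siegle [14] carry this out for the M/G/1 workload. They cut space and time into pieces of length $\Delta$, lift the states to uniform distributions on the cells, and bound the Wasserstein error. To certify a small fixed error up to time $T$, their method needs at least of order $T$, $T^{3/2}$ or $T^2$ states, according to whether the queue is stable, critical or overloaded (see Section 4).

We ask how much of this growth is unavoidable. Suppose, for example, that a server runs at or above capacity for a long period, and that we want the smallest chain which reproduces its workload distribution throughout. We keep the error criterion of [14], but allow any time-homogeneous chain and any lifts. At capacity, a very small chain turns out to suffice. Above capacity, the chain has to measure the elapsed time, and the cost depends on whether the job sizes lie on a lattice.

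### 1.1 Literature review

The closest works are [14] and the Wasserstein bounds for aggregated chains in [13]. Both give upper bounds on errors. Approximations by finite chains with general lifts are studied in [12] for strongly ergodic diffusions. Recent lower bounds on the number of states concern prescribed relaxation modes [2] and prescribed oscillations [3]. We know of no earlier result on the optimal size of a chain for the transient workload as a function of the horizon.

Our proofs use several existing ideas.

* **Critical load.** The lower bound uses Newman's method from rational approximation [15]. Approximations of the heat kernel by $O(\log^2T)$ exponentials are known [11], but they are not Markov chains, and our main task is to achieve this size with probabilities. Our recursion for the lifts is a version of the intertwining with a pure birth chain in [5, 9]. Scales of the form $e^{a\sqrt k}$ are familiar from rational approximation [21]. We also need a Wasserstein version of Siegmund's corrected diffusion approximation [18], which we prove.
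* **Overload.** Aldous and Shepp [1] and O'Cinneide [16] showed that the Erlang distribution is the least variable absorption time of a given order; see [20] for discrete time. We are given only one-dimensional distributions, so a suitable absorption time must first be constructed.
* **Lattice job sizes.** A continuous-time chain with $N$ states can sustain an oscillation for only $O(N)$ periods [6, 3]. This suggests a cost of order $T$, as does [1]. We show that the two costs multiply.

### 1.2 Our contribution

Jobs arrive at rate $\lambda>0$, have sizes distributed as $B>0$, and are served at speed $1$. Throughout, $\mathbb E B^4<\infty$ and the initial workload $Q_0=x_0$ is a fixed number. Let $\mu_t$ be the law of the workload $Q_t$, and put
$$m=\lambda\mathbb EB-1,\qquad \sigma^2=\lambda\mathbb EB^2,\qquad \kappa=\lambda\mathbb EB^3 .$$
We call $B$ *lattice* if $B\in d\mathbb N$ almost surely for some $d>0$.

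Let $\mathbb T_\Delta=\Delta\mathbb N_0$ for $0<\Delta\le1$, and $\mathbb T_0=[0,\infty)$. A *model* is a time-homogeneous finite Markov chain $(Y_t)_{t\in\mathbb T_\Delta}$ together with a *lift* $\nu_i$ for each state $i$. A lift is a probability measure on $[0,\infty)$ with finite mean. Let $N_\Delta(T,\varepsilon)$ be the least number of states of a model with
$$\mathrm{WD}\Big(\mu_t,\sum_i\mathbb P[Y_t=i]\,\nu_i\Big)\le\varepsilon\qquad\text{for all }t\in\mathbb T_\Delta\cap[0,T],$$
where WD is the Wasserstein distance.

**Theorem.** *Fix the queue and $\varepsilon>0$, and let $T\to\infty$.*

*(a) If $m<0$, then $N_\Delta(T,\varepsilon)$ is bounded.*

*(b) If $m=0$, then, with an absolute constant $C_*$ and uniformly in $\Delta\in[0,1]$,*
$$\Big(\frac1{8\pi^2}-o(1)\Big)\log^2T\le N_\Delta(T,\varepsilon)\le (C_*+o(1))\log^2T .$$

*(c) If $m>0$ and $B$ is not lattice, then for each fixed $\Delta\in[0,1]$,*
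$$N_\Delta(T,\varepsilon)\sim\frac{T}{\Delta+\sigma^2/m^2}.$$

*(d) If $m>0$ and $B$ is lattice, there is an $\varepsilon_0>0$, depending on the queue, such that for $\varepsilon\le\varepsilon_0$ and uniformly in $\Delta\in[0,1]$,*
$$N_\Delta(T,\varepsilon)\asymp\frac{T^2}{1+\Delta T}.$$

The lower bounds hold however the model is obtained. The upper bounds count states only. Unlike the chain of [14], our models are built for one initial workload, and their lifts extend over many cells.

## 2 Preliminaries

Constants $c,C$ may change from line to line. They may depend on the queue and on $\varepsilon$ unless they are called absolute.

### 2.1 The workload process

Let $X_t$ be the work that has arrived by time $t$, minus $t$. Then
$$Q_t=X_t+L_t,\qquad L_t=\max\Big\{x_0,-\inf_{s\le t}X_s\Big\}.$$
We use three standard facts [7]. First, $Q_t$ has the law of $\max\{x_0+X_t,\sup_{s\le t}X_s\}$. Second, if $m<0$, then $\sup_sX_s$ is integrable. Third, if $m>0$, then $-\inf_sX_s$ is exponentially distributed, so $\bar L:=\mathbb EL_\infty$ is finite.

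### 2.2 The Wasserstein distance

WD is the least expected distance under a coupling, and it equals the $L^1$ distance of the distribution functions. It is convex under mixtures and does not increase under $1$-Lipschitz maps. We also write it for random variables in place of their laws. Clearly $\mathrm{WD}(\mu_s,\mu_t)\le(2+m)|t-s|$.

We estimate $L^1$ norms through Fourier transforms. By Cauchy–Schwarz and Plancherel,
$$\|f\|_1\le C\big(\|\hat f\|_2+\|\hat f'\|_2\big).\tag{1}$$
Fix a smooth even $\chi:\mathbb R\to[0,1]$ which equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$.

### 2.3 Basic constructions

Sampling a continuous-time model gives $N_\Delta\le N_0$. In the other direction, let $\Theta_t$ be $\Delta$ times an independent Poisson process of rate $1/\Delta$, with $\Theta_t=t$ if $\Delta=0$. For any model, $Y_{\Theta_t}$ is a continuous-time chain on the same states. We have $\mathbb E\Theta_t=t$ and $\operatorname{Var}\Theta_t=\Delta t$.

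Next, take a Poisson process of rate $n/t_*$, stop it at $n$, and lift $k$ to $\mu_{kt_*/n}$. The error of this model at time $t$ is at most
$$(2+m)\big(t_*/\sqrt n+(t-t_*)_+\big).\tag{2}$$
Using either this model with $t_*=T$, or one state per time step, we get
$$N_\Delta(T,\varepsilon)\le\min\big\{(2+m)^2T^2/\varepsilon^2+2,\ T/\Delta+1\big\}.\tag{3}$$

The following lemma lets us ignore small times.

**Lemma 1.** *Let $(Y_t)_{t\in\mathbb T_\Delta}$ be a non-explosive pure birth chain started at $0$. Suppose that its lifts $\nu_k$ have means at most $b_k$, where $(b_k)$ is nondecreasing and $\mathbb Eb_{Y_t}$ grows at most polynomially. If*
$$\mathrm{WD}(\mu_t,\mathbb E\nu_{Y_t})\to0\quad(t\to\infty),\qquad \sup_{t\le T}\mathbb E[b_{Y_t};Y_t>K(T)]\to0\quad(T\to\infty),$$
*then $N_\Delta(T,\varepsilon)\le K(T)+O(1)$.*

*Proof.* Run $Y$ and the model $Y'$ from (2) independently. Use the lifts of $Y'$ before an independent exponential time of rate $\eta$, and those of $Y$ afterwards. The error at time $t$ is at most $(1-e^{-\eta t})\mathrm{WD}(\mu_t,\mathbb E\nu_{Y_t})$ plus $e^{-\eta t}$ times (2). Choosing $\eta$, $t_*$ and $n$ in this order makes it at most $\varepsilon/2$ for all $t$.

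Now also force the switch when $Y$ reaches a level $K_0$. This costs at most $e^{-\eta t}\mathbb E[b_{Y_t}+b';Y_t\ge K_0]$, where $b'$ is the largest mean of a lift of $Y'$. For large $K_0$ the cost is at most $\varepsilon/4$ for all $t$. Here we use polynomial growth for large $t$, and monotonicity and dominated convergence for bounded $t$.

At most $(n+1)K_0$ states are used before the switch. After it, only $Y$ is retained. Finally, stopping $Y$ at $\max\{K(T),K_0\}$ costs at most $2\mathbb E[b_{Y_t};Y_t>K(T)]$. ∎

If $m<0$, dominated convergence shows that $\mu_t$ tends in WD to the law of $\sup_sX_s$. Lemma 1 with $Y\equiv0$ proves part (a).

## 3 Bounds on the Number of States

### 3.1 Birth chain for critical load

Let $m=0$ and $\beta=\kappa/(3\sigma^2)$. Let $\gamma_t$ be the centered normal density with variance $\sigma^2t$, and define
$$\mathcal Tg(y)=2\int_y^\infty g(x)\,dx-2\beta g(y)-\beta y\,g'(y).$$

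**Lemma 2.** *As $t\to\infty$, $\ \int_0^\infty\big|\mathbb P[Q_t>y]-\mathcal T\gamma_t(y)\big|\,dy\to0$.*

The proof is in Appendix 1. Since $\mathcal T$ is linear and independent of $t$, our task is to follow the heat kernel with a continuous-time chain. After multiplying all rates by a constant, we may assume $\hat\gamma_t(\xi)=e^{-t\xi^2}$.

If a birth chain leaves $k$ at rate $1/h_k$, and if $g_{k+1}=g_k+h_kg_k''$, then $\mathbb Eg_{Y_t}$ formally solves the heat equation. This recursion is an explicit Euler scheme. It is unstable and does not preserve positivity. The next lemma, proved in Appendix 2, shows that removing high frequencies repairs both defects up to an exponentially small error.

**Lemma 3.** *There are absolute constants $\delta,c_1\in(0,\frac1{16}]$, $C$ and $n_*$ with the following property. Let finitely many numbers $\alpha_j\in(0,1]$ have sum $n\ge n_*$, and let $\hat G(\xi)=\chi(\xi)\prod_j(1-\alpha_j\xi^2)$. Then*

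*(i) $G(x)>0$ and $|G'(x)|+|G''(x)|\le CG(x)$ for $0\le x\le\delta n$;*

*(ii) $|G(x)|+|G'(x)|\le Ce^{-c_1n}(n/x)^4$ for $x\ge\delta n$.*

**Rates and lifts.** Put
$$h_k=e^{a\sqrt k},\qquad t_k=\sum_{j<k}h_j,\qquad n_k=t_k/h_k .$$
Then $n_k\sim2\sqrt k/a$ and $\log t_k\sim a\sqrt k\sim a^2n_k/2$. Fix an absolute $a>0$ with $3a^2/2<c_1$, so that
$$e^{-c_1n_k}\le t_k^{-3}\qquad\text{for large }k.\tag{4}$$
Let $Y_0=0$, and let $Y$ jump from $k$ to $k+1$ at rate $1/h_k$. Define
$$\Phi_k(\xi)=\prod_{j<k}(1-h_j\xi^2),\qquad \hat g_k(\xi)=\chi(\sqrt{h_k}\,\xi)\,\Phi_k(\xi),\qquad y_k=\delta n_k\sqrt{h_k}.$$
Then $g_k(y)=h_k^{-1/2}G(y/\sqrt{h_k})$, with $G$ as in Lemma 3 for $\alpha_j=h_j/h_k$. For large $k$, part (i) gives
$$-(\mathcal Tg_k)'=2g_k+3\beta g_k'+\beta yg_k''\ge\big(2-Cn_k/\sqrt{h_k}\big)g_k>0\quad\text{on }[0,y_k].$$
As $g_k$ is even with integral $1$, we also have $\mathcal Tg_k(0)=1-2\beta g_k(0)<1$. Therefore
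$$\bar\nu_k:=(\mathcal Tg_k)_+\mathbf 1_{[0,y_k)}$$
is the tail function of a probability measure $\nu_k$ on $[0,y_k]$. This is the lift of $k$. For the finitely many remaining $k$, we use the Dirac measure at $0$.

By part (ii), $|\mathcal Tg_k(y)|\le Cn_ke^{-c_1n_k}(y_k/y)^3$ for $y\ge y_k$. On $[0,y_k]$, monotonicity bounds the negative part of $\mathcal Tg_k$ by $|\mathcal Tg_k(y_k)|$. Hence
$$\|\bar\nu_k-\mathcal Tg_k\|_{L^1(0,\infty)}\le Ct_k^2e^{-c_1n_k}\to0.\tag{5}$$

**Error caused by removing high frequencies.** The defect $d_k=g_{k+1}-g_k-h_kg_k''$ has transform
$$\hat d_k(\xi)=\Phi_{k+1}(\xi)\big(\chi(\sqrt{h_{k+1}}\,\xi)-\chi(\sqrt{h_k}\,\xi)\big).$$
Let $\pi_k(s)=\mathbb P[Y_s=k]/h_k$, the probability density of the time at which $Y$ leaves $k$. The rates and the functions $\hat g_k$ are uniformly bounded, so the forward equation gives
$$\tfrac{d}{dt}\mathbb E\hat g_{Y_t}=-\xi^2\,\mathbb E\hat g_{Y_t}+\sum_k\pi_k(t)\hat d_k .$$
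Solving it and applying $\mathcal T$, we obtain
$$\mathbb E\,\mathcal Tg_{Y_t}-\mathcal T\gamma_t=\mathcal T(g_0*\gamma_t-\gamma_t)+\sum_k\int_0^t\pi_k(s)\,\mathcal T(d_k*\gamma_{t-s})\,ds.\tag{6}$$

If $f$ is a Schwartz function and $\hat f$ vanishes near $0$, the transform of $\mathcal Tf$ is a fixed linear combination of $\hat f/\xi$, $\hat f$ and $\xi\hat f'$. For the first term of (6), $\hat f=(\chi-1)e^{-t\xi^2}$. This term therefore tends to $0$ in $L^1$ by (1).

On the support of $\hat d_k$, we have $1/(16h_{k+1})\le\xi^2\le1/(4h_k)$. There, each factor of $\Phi_{k+1}$ lies in $[\frac34,1]$, and $\Phi_{k+1}\le e^{-t_{k+1}\xi^2}$. Each differentiation of $\hat d_k(\xi)e^{-s\xi^2}$, and each division by $\xi$, costs a factor of at most $C(t_{k+1}+s)$. So (1) yields
$$\|\mathcal T(d_k*\gamma_s)\|_1\le C(t_{k+1}+s)^2\exp\Big(-\frac{t_{k+1}+s}{16h_{k+1}}\Big).$$
For fixed $k$, this bound tends to $0$ as $s\to\infty$. For large $k$, it is decreasing in $s$, and by (4) it is at most $C/t_{k+1}$, which is summable. By dominated convergence, (6) tends to $0$ in $L^1$.

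Since $Y_t\to\infty$ almost surely, Lemma 2 and (5) now give $\mathrm{WD}(\mu_t,\mathbb E\nu_{Y_t})\to0$.

**Error caused by truncation.** Take $b_k=t_k\ge y_k$ and $K(t)=\min\{k:t_k\ge4t\}\sim a^{-2}\log^2t$. The time to reach $k$ is a sum of independent exponential variables with means $h_j$, $j<k$. For large $t$ and $k\ge K(t)$, Chernoff's bound and (4) give
$$\mathbb P[Y_t\ge k]\le e^{t/h_k}\prod_{j<k}(1+h_j/h_k)^{-1}\le e^{n_k/4-n_k/2}\le t_k^{-3}.$$
Thus $\mathbb E[b_{Y_t};Y_t>K(t)]\to0$ and $\mathbb Eb_{Y_t}=O(t)$. Lemma 1 proves the upper bound in (b), with $C_*=a^{-2}$.

### 3.2 Lower bound for critical load

Take a model with $N$ states and error at most $\varepsilon$ up to time $T$. Put $\varphi(i)=\int\min\{y,T\}\,\nu_i(dy)$. By Lemma 2,
$$\mathbb E\varphi(Y_t)=\sigma\sqrt{2t/\pi}+O(1)\qquad(t\in\mathbb T_\Delta,\ t\le T).$$
Let $A$ be the generator of $Y_{\Theta_t}$ and $p_0$ its initial law. Let $\Theta$ be the value of $\Theta_t$ at an independent exponential time of rate $q$. Then
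$$r(q):=\mathbb E\varphi(Y_\Theta)=q\,p_0^{\mathsf T}(qI-A)^{-1}\varphi=R_1(q)/R_2(q),$$
where $R_1$ and $R_2(q)=\det(qI-A)$ are polynomials of degree at most $N$.

Let $q_0=4T^{-1}\log T\le q\le1$. The variable $\Theta$ is exponential or geometric with mean $1/q$, and $\mathbb P[\Theta>T]\le e^{-qT/2}\le T^{-2}$. So the event $\{\Theta>T\}$ contributes $O(1)$ to both $r(q)$ and $\mathbb E\sqrt\Theta$. Also $\mathbb E|\sqrt{\Theta_t}-\sqrt t|\le\sqrt\Delta$. It follows that
$$r(q)=\sigma/\sqrt{2q}+O(1)\qquad(q_0\le q\le1).$$

The polynomial $p(x)=\sigma R_2(x^2)+\sqrt2\,xR_1(x^2)$ has degree at most $2N+1$. For a small constant $x_1>0$,
$$\Big|\frac{p(-x)}{p(x)}\Big|=\Big|\frac{\sigma-\sqrt2\,x\,r(x^2)}{\sigma+\sqrt2\,x\,r(x^2)}\Big|\le Cx\qquad(\sqrt{q_0}\le x\le x_1).$$
We now follow Newman [15]. For any complex $\zeta\neq0$ and any interval $I\subset(0,\infty)$,
$$\int_I\log\Big|\frac{x+\zeta}{x-\zeta}\Big|\frac{dx}x\ge\int_0^\infty\log\frac{\big|x-|\zeta|\big|}{x+|\zeta|}\,\frac{dx}x=-\frac{\pi^2}2 .$$
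Summing over the nonzero roots of $p$ gives
$$-(2N+1)\frac{\pi^2}2\le\int_{\sqrt{q_0}}^{x_1}\log(Cx)\frac{dx}x=-\Big(\frac18+o(1)\Big)\log^2T .$$
This completes the proof of (b).

### 3.3 Birth chain for overload

Let $m>0$ and let $B$ be non-lattice. Then $|\mathbb Ee^{\mathrm i\theta X_t}|<1$ for $\theta\ne0$ and $t>0$. We need a variant of Esseen's mean central limit theorem [8].

**Lemma 4.** *Let $Z,\tilde Z$ be processes on $\mathbb T_\Delta$, started at $0$, with stationary independent increments and finite fourth moments. Suppose their characteristic functions at positive times have modulus less than $1$ away from $0$. Then, as $t\to\infty$:*

*(i) $\|f*\mathrm{Law}(Z_t)\|_1\to0$ for every $f\in L^1(\mathbb R)$ with $\int f=0$;*

*(ii) $\mathrm{WD}(Z_t,\tilde Z_t)\to0$ if the first three cumulants of $Z$ and $\tilde Z$ agree.*

*Proof.* (i) If $\hat f\in C_c^\infty(\mathbb R\setminus\{0\})$, then (1) gives exponential decay. Such functions are dense among the integrable functions with integral $0$.

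(ii) Center both processes. Let $\hat\rho(\theta)=\chi(\theta/\theta_0)$ with $\theta_0$ small. The function $\mathbf 1_{[0,\infty)}-\mathbf 1_{[0,\infty)}*\rho$ is integrable and almost everywhere odd. By (i), convolving either distribution function with $\rho$ changes it by $o(1)$ in $L^1$.

On the support of $\hat\rho$, the two characteristic exponents have real parts at most $-c\theta^2$. Their difference is $O(\theta^4)$, with derivative $O(|\theta|^3)$. Hence the transform of the difference of the smoothed distribution functions, and its derivative, are bounded by $C(t\theta^2+t^2\theta^4)e^{-ct\theta^2}$. By (1), this difference has $L^1$ norm $O(t^{-1/4})$. ∎

Let $f_s$ be the difference of the distribution functions of $Q_s$ and $X_s+\mathbb EL_s$, so that $\int f_s=0$. For $t>s$,
$$\mathrm{WD}(Q_t,X_t+\bar L)\le2\,\mathbb E[L_\infty-L_s]+\|f_s*\mathrm{Law}(X_{t-s})\|_1 .$$
Letting $t\to\infty$ and then $s\to\infty$ shows that $\mathrm{WD}(Q_t,X_t+\bar L)\to0$.

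Put $v=\Delta+\sigma^2/m^2$, and choose $r>1/v$ with $r\Delta<1$. Let $Y$ increase by one with probability $r\Delta$ per step, or at rate $r$ if $\Delta=0$. Put $Z_t=\xi_1+\dots+\xi_{Y_t}$, where the $\xi_j$ are iid and independent of $Y$. Per time unit, $Z$ has mean $r\mathbb E\xi$ and variance $r\operatorname{Var}\xi+r(1-r\Delta)(\mathbb E\xi)^2$. These equal $m$ and $\sigma^2$ if
$$\mathbb E\xi=m/r,\qquad r\operatorname{Var}\xi=m^2(v-1/r)>0.$$
We choose $\mathbb E\xi^3$ so that the third cumulant per time unit is $\kappa$. Any mean, positive variance and third moment can be realized by a two-point variable plus a small independent uniform variable. So we may take $\xi$ bounded and with a density.

Lift $k$ to the law of $(\bar L+\xi_1+\dots+\xi_k)_+$. Lemma 4(ii) gives $\mathrm{WD}(\mu_t,\mathbb E\nu_{Y_t})\to0$. Lemma 1 applies with $b_k=C(1+k)$ and $K(T)=\lceil r'T\rceil$ for any $r'>r$. Letting $r,r'\downarrow1/v$ proves the upper bound in (c).

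### 3.4 Lower bound for overload

For $m>0$ and any $B$, lattice or not, we show that uniformly in $\Delta\in[0,1]$,
$$N_\Delta(T,\varepsilon)\ge(1-o(1))\,T/v.\tag{7}$$
We use O'Cinneide's theorem [16]. Let $\zeta>0$ be the absorption time of a continuous-time chain with at most $n$ transient states, and let $\Gamma$ be Erlang of order $n$ with the same mean. Then $\mathbb Ef(\zeta)\ge\mathbb Ef(\Gamma)$ for all convex $f$.

**Reading the time from the model.** Take a model with $N$ states and error at most $\varepsilon$ up to time $T$. Let $R_t$ be a sample from the lift of $Y_{\Theta_t}$, divided by $m$ and capped at $2T$.

For $t\le T-T^{3/4}$, a Poisson tail bound gives $T\,\mathbb P[\Theta_t>T]\to0$. Since $\bar L<\infty$, and since the cap costs $O(1)$ by a variance bound, we get $\mathrm{WD}(R_t,X_{\Theta_t}/m)=O(1)$. The Lévy process $X_{\Theta_t}/m$ has mean $t$ and variance $vt$, and its fourth moment at time $1$ is bounded uniformly in $\Delta$. A sum of iid centered variables $V_j$ is within WD distance $C\,\mathbb E|V_1|^3/\mathbb EV_1^2$ of the centered normal law with the same variance [10]. Therefore
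$$\mathrm{WD}\big(R_t,\mathcal N(t,vt)\big)=O(1).\tag{8}$$
From now on we write $T$ for $T-T^{3/4}$ and $Y_t$ for $Y_{\Theta_t}$. Let $\varphi(i)\in[0,3T]$ be the mean of the capped sample in state $i$.

Call a family of random variables $V$, depending on $T$, *controlled* if
$$\lim_{C\to\infty}\limsup_{T\to\infty}\ \sup\mathbb E\big(|V|/\sqrt T-C\big)_+=0,$$
where the supremum is over the family. This property is preserved by finite sums, averages, conditional expectations and domination. It implies $\mathbb E|V|=O(\sqrt T)$, and also $\mathbb E[|V|;E]=o(\sqrt T)$ whenever $\mathbb P[E]\to0$.

By (8) and Jensen's inequality, the variables $\varphi(Y_t)-t$ with $t\le T$ are controlled. Their absolute means are at most $\sqrt{2vT/\pi}+O(1)$.

Fix $\eta\in(0,\frac14)$, and put $T_1=(1-\eta)T$ and $T_2=(1-2\eta)T$. Define
$$g(i)=\frac1{\eta T}\int_0^{\eta T}\big(\mathbb E_i\varphi(Y_u)-u\big)\,du,\qquad e_t=g(Y_t)-t,$$
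$$D_t=\mathbb E[\varphi(Y_{t+\eta T})\mid Y_t]-\varphi(Y_t)-\eta T .$$
For $t\le T_1$, both $e_t$ and $D_t$ are controlled, and $\mathbb E|e_t|\le\sqrt{2vT/\pi}+O(1)$. For fixed $s\le T_1$ and any stopping time $\tau'\le s$, Dynkin's formula gives
$$e_{\tau'}=\mathbb E\Big[e_s-\frac1{\eta T}\int_{\tau'}^sD_t\,dt\ \Big|\ \mathcal F_{\tau'}\Big].\tag{9}$$
In particular, the variables $e_{\tau'}$ are controlled.

**A concentrated hitting time.** Let $\tau_0$ be the hitting time of $S_0=\{g\ge T_2\}$. Since $e_{T_1}$ is controlled,
$$\mathbb P[\tau_0>T_1]\le\mathbb P[e_{T_1}<-\eta T]=o(T^{-1/2}).$$
The mean of $\tau_0$ could still be infinite. We therefore let $S_1=\{i:\mathbb P_i[\tau_0\le T]<\frac12\}$ and use the hitting time $\tau$ of $S_0\cup S_1$.

Every state satisfies $\mathbb P_i[\tau\le T]\ge\frac12$, and so $\mathbb E_i\tau\le2T$. By the strong Markov property, $\mathbb P[\tau<\tau_0]\le2\,\mathbb P[\tau_0>T]$. Thus the event $\mathcal B=\{\tau<\tau_0\}\cup\{\tau>T_1\}$ has probability $o(T^{-1/2})$, and
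$$\mathbb E[|e_\tau|;\mathcal B]\le CT\,\mathbb P[\mathcal B]=o(\sqrt T).$$
It follows that $e_\tau$ is controlled.

Apply (9) with $s=T_2+T^{3/4}$ and $\tau'=\min\{\tau,s\}$. We have $\mathbb P[\tau>s]\le\mathbb P[e_s<-T^{3/4}]\to0$, so $\mathbb E|e_\tau-e_{\tau'}|=o(\sqrt T)$. Outside $\mathcal B$ we have $\tau\ge T_2-|e_\tau|$, so $\mathbb P[\tau'<T_2-T^{3/4}]\to0$. As $D_t$ is controlled, the integral term in (9) has absolute mean $o(\sqrt T)$. Hence
$$\mathbb E|e_\tau|\le(1+o(1))\sqrt{2vT/\pi}.\tag{10}$$

**Correcting for the overshoot.** Let $J$ be $\lceil T-g(Y_\tau)\rceil$, clipped to $\{1,\dots,\lceil2\eta T\rceil\}$. Outside $\mathcal B$,
$$\eta T-e_\tau\le T-g(Y_\tau)\le2\eta T .$$
Therefore $\mathbb E|J-(T-g(Y_\tau))|=o(\sqrt T)$. Let $\zeta$ be $\tau$ plus $J$ independent exponential variables with mean $1$. By (10),
$$\mathbb E|\zeta-T|\le\big(\sqrt{2v/\pi}+\sqrt{2\eta}+o(1)\big)\sqrt T .$$

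The variable $\zeta$ is an absorption time with at most $N'=N+\lceil2\eta T\rceil$ transient states. Indeed, we append one line of states with unit rates and enter it $J$ steps from its end. Since $\mathbb E\zeta\sim T$ and $N'\to\infty$, O'Cinneide's theorem and the central limit theorem give
$$\mathbb E|\zeta-T|\ge\min_x\mathbb E|\Gamma-x|=(1+o(1))\,T\sqrt{2/(\pi N')} .$$
So $N\ge T(\sqrt v+\sqrt{\pi\eta})^{-2}-2\eta T-o(T)$. Letting $\eta\to0$ proves (7) and completes (c).

### 3.5 Lower bound for lattice job sizes

Let $m>0$, $B\in d\mathbb N$ and $\omega=2\pi/d$. The upper bound in (d) follows from (3).

Since the arrived work is a multiple of $d$, we have $e^{\mathrm i\omega(Q_t+t)}=e^{\mathrm i\omega L_t}$. The law of $L_\infty-x_0$ is a mixture of an atom at $0$ and an exponential law, so its characteristic function has positive real part. We can thus define
$$c_0=\tfrac14\big|\mathbb Ee^{\mathrm i\omega L_\infty}\big|>0,\qquad \varepsilon_0=c_0/\omega .$$
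The workload distribution therefore carries an oscillation that never dies out. We will show that a model needs many states to follow one period of it, and that it cannot reuse these states in most other periods.

Take a model with $N$ states and error at most $\varepsilon_0$ up to time $T$. If $\Delta>d/2$, the claim follows from (7). If $\Delta<1/T$, sample the model at a step in $[1/T,2/T]$. We may thus assume $1/T\le\Delta\le d/2$.

**Two approximate martingales.** Let $n=\lfloor T/(2\Delta)\rfloor$, and let $U$ be independent and uniform on $\{0,\Delta,\dots,(n-1)\Delta\}$. Put
$$\varphi(i)=\frac1m\int y\,\nu_i(dy),\qquad g(i)=\mathbb E_i[\varphi(Y_U)-U],\qquad e_t=g(Y_t)-t,$$
$$\psi(i)=\int e^{\mathrm i\omega y}\nu_i(dy),\qquad z(i)=\mathbb E_i[e^{\mathrm i\omega U}\psi(Y_U)],\qquad Z_t=e^{\mathrm i\omega t}z(Y_t).$$
We consider $e_t$ and $Z_t$ for $t\in\{0,\Delta,\dots,n\Delta\}$.

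Up to time $T$ we have $\mathbb E|\varphi(Y_t)-t|=O(\sqrt T)$. Hence $\mathbb E|e_t|=O(\sqrt T)$, and
$$\mathbb E[e_{t+\Delta}-e_t\mid\mathcal F_t]=\tfrac1n\,\mathbb E[\varphi(Y_{t+n\Delta})-\varphi(Y_t)-n\Delta\mid\mathcal F_t]$$
has absolute mean $O(\sqrt T/n)$. So $e$ is a martingale with $L^1$ norm $O(\sqrt T)$, plus a process with expected total variation $O(\sqrt T)$.

Burkholder's inequality [4] states that the square function of a martingale $M$ exceeds $x$ with probability at most $C\sup_k\mathbb E|M_k|/x$. Together with Markov's inequality, it gives
$$\mathbb P\Big[\sum_k(e_{\tau_{k+1}}-e_{\tau_k})^2>\Lambda T\Big]\le C/\sqrt\Lambda\tag{11}$$
for every increasing sequence of stopping times $\tau_k\le n\Delta$.

Similarly, $|Z_t|\le1$ and $|\mathbb E[Z_{t+\Delta}-Z_t\mid\mathcal F_t]|\le2/n$. So $Z$ is a martingale bounded by $3$, plus a process of total variation at most $2$. For increasing deterministic times $s_k$, orthogonality of martingale increments gives
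$$\mathbb E\sum_k|Z_{s_{k+1}}-Z_{s_k}|^2\le26.\tag{12}$$
Finally, $\mathbb EZ_t$ is within $\omega\varepsilon_0=c_0$ of $\mathbb Ee^{\mathrm i\omega L_{t+U}}$, and $\mathbb E[L_\infty-L_U]\to0$. For large $T$ and all $t$, we therefore have $|\mathbb EZ_t|\ge2c_0$, which implies $\mathbb P[|Z_t|\ge c_0]\ge c_0$.

**Choosing a path.** Choose multiples $u\in[d/4,3d/4]$ and $\ell\in[\ell_0,\ell_0+1]$ of $\Delta$, where the constant $\ell_0\ge8d$ is fixed below. Let $J=\lfloor n\Delta/\ell\rfloor$, so that $T\le3\ell J$ for large $T$. For $0\le j<J$, let $I_j=[j\ell,j\ell+u]\cap\mathbb T_\Delta$ and
$$a_j=|e_{(j+1)\ell}-e_{j\ell}|,\qquad E_j=\sum_{t,\,t+\Delta\in I_j}|z(Y_{t+\Delta})-z(Y_t)|^2 .$$

With probability at least $c_0/2$, at least $c_0J/2$ indices satisfy $|Z_{j\ell}|\ge c_0$. There is also a constant $\Lambda$, independent of $\ell_0$, $\Delta$ and $T$, such that each of the following fails with probability at most $c_0/10$:

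1. $\sum_ja_j^2\le\Lambda T$.
2. At most $64\Lambda T/\ell^2$ indices satisfy $\max_{t\in I_j}|e_t-e_{j\ell}|\ge\ell/8$.
3. At most $\Lambda$ indices satisfy $|Z_{j\ell+u}-Z_{j\ell}|>c_0/2$.
4. $\sum_jE_j\le\Lambda(1+\Delta T)$.

Items 1 and 2 follow from (11). For item 2, use the times $j\ell$ together with the first time in each $I_j$ at which the deviation reaches $\ell/8$, or $j\ell+u$ if there is none. Items 3 and 4 follow from (12) and the bound $|z(Y_{t+\Delta})-z(Y_t)|\le|Z_{t+\Delta}-Z_t|+\omega\Delta$. Fix a path with all five properties.

**Counting its states.** Put $G_j=g(Y_{j\ell})$. Call $j$ a *record* if $G_j\ge G_i+\ell/2$ for all $i<j$.

At index $j$, the running maximum of the $G_i$ increases by at most $\ell+a_{j-1}$, and by less than $\ell/2$ if $j$ is not a record. Its total increase is at least $G_{J-1}-G_0\ge(J-1)\ell-\sum_j a_j$. So the number of non-records is at most
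$$\frac4\ell\sum_ja_j\le4J\sqrt{3\Lambda/\ell}.$$

Call $j$ *good* if it is a record, satisfies $|Z_{j\ell}|\ge c_0$, and is not one of the exceptions in items 2 and 3. If we fix $\ell_0$ large enough, at least $c_0J/4$ indices are good for all large $T$.

For good $j$ and $t\in I_j$, we have $|g(Y_t)-G_j|<\ell/4$. Hence the sets of states visited in different good windows are disjoint.

Let $K_j$ be the number of states visited in a good window $I_j$. Since $|e^{-\mathrm i\omega u}-1|\ge1$,
$$|z(Y_{j\ell+u})-z(Y_{j\ell})|=|e^{-\mathrm i\omega u}Z_{j\ell+u}-Z_{j\ell}|\ge c_0/2 .$$
Erasing the loops of the path in $I_j$ leaves fewer than $K_j$ of its transitions, and these join the same endpoints. Cauchy–Schwarz gives $c_0^2/4\le K_jE_j$. Applying it once more, we conclude that
$$N\ge\sum_{j\text{ good}}K_j\ge\frac{c_0^2}4\cdot\frac{(c_0J/4)^2}{\Lambda(1+\Delta T)}\ge c\,\frac{T^2}{1+\Delta T}.$$
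This proves (d) and completes the proof of the theorem.

## 4 Comparison and Example

The error bound of [14, Section 3.3] grows by at least $\lambda\Delta(1-e^{-\lambda\Delta})\mathbb EB$ per step. Certifying a fixed error at time $T$ thus forces $\Delta=O(1/T)$. The truncation level $M$ must be at least $\mathbb EQ_T-\varepsilon$, and the chain has $M/\Delta+1$ states. For small fixed $\varepsilon$, we obtain the following comparison.

| Regime | States needed for the certificate of [14] | Optimum in continuous time |
|---|---|---|
| $m<0$ | $\Omega(T)$ | $\Theta(1)$ |
| $m=0$ | $\Omega(T^{3/2})$ | $\Theta(\log^2T)$ |
| $m>0$, non-lattice | $\Omega(T^2)$ | $\sim m^2T/\sigma^2$ |
| $m>0$, lattice | $\Omega(T^2)$ | $\Theta(T^2)$ |

For $B\equiv d$, the chain of [14] moves up with probability at most $\lambda\Delta$ per step, and by at most $d+\Delta$. Its truncation term vanishes below $M-d$. The accumulated truncation error is therefore exponentially small for $M=CT$ with $C$ large. So the method certifies error $\varepsilon$ with $\Delta\asymp1/T$ and $O(T^2)$ states. In overload and for $\varepsilon\le\varepsilon_0$, part (d) shows that no chain with such a time step has a smaller order of size. Any improvement in order must lengthen the time step.

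The heavy-load example of [14, Appendix 3] has $\lambda=2/5$ and Erlang job sizes with six phases and mean $3$. Here $m=1/5$ and $\sigma^2=21/5$, so the optimal continuous-time chain has asymptotically $T/105$ states. If every job instead has size exactly $3$, the load is unchanged, but a small error requires of order $T^2$ states. If the arrival rate is lowered to $1/3$, the optimum is of order $\log^2T$ for both job size distributions.

## 5 Conclusion

For a fixed initial workload and job sizes with a finite fourth moment, we determined how the smallest Markov model of the M/G/1 workload grows with the horizon. With general lifts, the size of the chain in [14] can be reduced to a constant below capacity, to order $\log^2T$ at capacity, and to an exactly known linear size in non-lattice overload. In lattice overload with small error and time step $O(1/T)$, quadratic size is necessary.

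We have not determined the best constant in (b), or the joint dependence on $T$ and $\varepsilon$. The spectrally negative queues of [14] are also not treated here.

## Appendix

### Appendix 1: Proof of Lemma 2

Put $u_t(y)=\mathbb P[Q_t>y]$. For $y\ge0$, let
$$\tau_y=\inf\{s:X_s>y\},\qquad \mathcal K_tf(y)=\mathbb E[f(y-X_t);\tau_y>t].$$
The representation of $Q_t$ in Section 2.1 and the Markov property give
$$u_t(y)=\mathbb P[\tau_y\le t-1]+\mathcal K_{t-1}u_1(y).\tag{13}$$
The operators $\mathcal K_t$ are contractions on $L^1(0,\infty)$. By time reversal,
$$\|\mathcal K_t\mathbf 1_{[0,x)}\|_1=\mathbb E\Big(x+\inf_{s\le t}X_s\Big)_+\to0,$$
because $m=0$. By density, $\|\mathcal K_tf\|_1\to0$ for every $f\in L^1(0,\infty)$.

The process $y-X_s$ has generator $\mathcal Af(y)=f'(y)+\lambda\mathbb E[f(y-B)-f(y)]$, which annihilates affine functions. We construct an approximate solution of $\partial_tf=\mathcal Af$ whose defect is integrable in time.

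**Away from the boundary.** Write $\mathcal T\gamma_t=s^0_t+s^1_t$ on $\mathbb R$, where $s^0_t(y)=2\int_y^\infty\gamma_t$. Both $\|\partial_y^4s^0_t\|_1$ and $\|\partial_y^3s^1_t\|_1$ are $O(t^{-3/2})$. By Taylor's formula, up to an $L^1$ error $O(t^{-3/2})$, the function $(\partial_t-\mathcal A)\mathcal T\gamma_t$ equals
$$\Big(\partial_t-\frac{\sigma^2}2\partial_y^2\Big)\mathcal T\gamma_t+\frac\kappa6\,\partial_y^3s^0_t=\beta\sigma^2\gamma_t''-\frac\kappa3\gamma_t''=0.\tag{14}$$

**Near the boundary.** Since $\gamma_t'(0)=0$ and $|\gamma_t''|\le Ct^{-3/2}$,
$$\mathcal T\gamma_t(y)=1-2\gamma_t(0)(y+\beta)+q_t(y),\qquad |q_t(y)|\le Ct^{-3/2}(y^2+|y|^3).\tag{15}$$
We replace $y+\beta$ by a harmonic function which vanishes for $y<0$.

Let $\xi$ have the law $F$ with density $\lambda\mathbb P[B>y]$. Then $\mathbb E\xi=\sigma^2/2$, $\mathbb E\xi^2=\kappa/3$ and $\mathbb E\xi^3<\infty$. Let $U(y)=\sum_{j\ge0}F^{*j}([0,y])$, with $U(y)=0$ for $y<0$, and put $V=\sigma^2U/2$. Differentiating the renewal equation
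$$U(y)=1+\lambda\,\mathbb E\int_{y-B}^yU(x)\,dx$$
shows that $\mathcal AV=0$ almost everywhere on $(0,\infty)$.

The function $w(y)=V(y)-y-\beta$ on $[0,\infty)$ satisfies
$$w=z+F*w,\qquad z(y)=\mathbb E[\xi-y-\beta;\ \xi>y].$$
Here $\int_0^\infty z=\frac12\mathbb E\xi^2-\beta\mathbb E\xi=0$ and $\int_0^\infty(1+y)|z(y)|\,dy<\infty$.

For an absolutely continuous law on $(0,\infty)$ with finite variance, the renewal measure differs from $dy/\mathbb E\xi$ on $[0,\infty)$ by a finite signed measure [19, 17]. Thus $w$ is the sum of $-2\sigma^{-2}\int_y^\infty z$ and the convolution of $z$ with a finite signed measure. In particular, $w\in L^1(0,\infty)$.

**Accumulated defect.** Define
$$f_t=1-2\gamma_t(0)V+q_t\mathbf 1_{[0,\infty)} .$$
This function equals $1$ for $y<0$ and $\mathcal T\gamma_t-2\gamma_t(0)w$ for $y\ge0$. It is locally Lipschitz on $[0,\infty)$. For almost every $y>0$,
$$r_t:=(\partial_t-\mathcal A)f_t=(\partial_t-\mathcal A)\mathcal T\gamma_t-2\big(\partial_t\gamma_t(0)\big)w+\lambda\mathbb E[q_t(y-B);B>y].$$
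By (14), (15) and $\mathbb EB^4<\infty$, we have $\|r_t\|_{L^1(0,\infty)}=O(t^{-3/2})$.

Apply Dynkin's formula to $f_{t-s}(y-X_s)$ up to time $\min\{\tau_y,t-1\}$, and subtract (13). This gives
$$f_t-u_t=\mathcal K_{t-1}(f_1-u_1)+\int_1^t\mathcal K_{t-s}r_s\,ds .$$
The right side tends to $0$ in $L^1(0,\infty)$ by dominated convergence. So does $f_t-\mathcal T\gamma_t=-2\gamma_t(0)w$. ∎

### Appendix 2: Proof of Lemma 3

All constants in this proof are absolute. Write $\prod_j(1-\alpha_jz^2)=e^{-nH(z)}$ for $|z|<1$, where
$$H(z)=z^2+\sum_{r\ge2}\eta_rz^{2r},\qquad 0\le \eta_r\le1/r .$$
For $|z|\le\frac13$, we have $|H''(z)-2|\le\sum_{r\ge2}(4r-2)9^{1-r}=\frac{13}{16}$. On this disc, therefore,
$$\operatorname{Re}H''\ge1,\qquad |H''|\le3,\qquad |H'|\le1,\qquad |H'''|\le C .$$
Moreover, $H(\xi)\ge\xi^2$ and $-\theta^2\le H(\mathrm i\theta)\le0$ for $\xi,\theta\in(-1,1)$.

Let $\delta=\frac1{32}$, $x\ge0$ and $0\le\theta\le\delta$. In the Fourier inversion formula for $G$, the range $|\xi|\ge\frac14$ contributes $O(e^{-n/16})$. Shift the remaining segment up by $\mathrm i\theta$. On the two vertical sides, $\operatorname{Re}H\ge\frac1{16}-\delta$ and $|e^{\mathrm izx}|\le1$. For $r=0,1,2$, we obtain
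$$G^{(r)}(x)=\frac1{2\pi}\int_{-1/4}^{1/4}(\mathrm iz)^re^{\mathrm izx-nH(z)}\,d\xi+O(e^{-n/32}),\qquad z=\xi+\mathrm i\theta .\tag{16}$$
As $H'(\mathrm i\theta)$ is purely imaginary, the integrand has modulus at most $We^{-n\xi^2/2}$, where $W=e^{-\theta x-nH(\mathrm i\theta)}$.

**Case $x\le\delta n$.** The real function $H'(\mathrm i\theta)/\mathrm i$ vanishes at $0$ and has derivative at least $1$. We can therefore choose $\theta\in[0,\delta]$ with $nH'(\mathrm i\theta)=\mathrm ix$. Then $W\ge e^{-\delta^2n}$, so the error term in (16) is $O(W/n)$.

For $r=0$, the integrand is $We^{-nD(\xi)}$, where
$$D(\xi)=\tfrac12H''(\mathrm i\theta)\xi^2+O(|\xi|^3),\qquad \operatorname{Re}D(\xi)\ge\xi^2/2 .$$
Replacing $D$ by its quadratic part changes the integrand by at most $CWn|\xi|^3e^{-n\xi^2/2}$. Hence
$$G(x)=\frac{W}{\sqrt{2\pi nH''(\mathrm i\theta)}}\big(1+O(n^{-1/2})\big),\qquad 1\le H''(\mathrm i\theta)\le3 .$$
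Formula (16) also gives $|G'(x)|+|G''(x)|\le CW/\sqrt n$. This proves (i).

**Case $x\ge\delta n$.** Taking $\theta=\delta/2$ in (16) gives $|G(x)|+|G'(x)|\le Ce^{-\delta^2n/4}$. Eight integrations by parts in the original inversion formula give the second bound $C(n/x)^8$. The geometric mean of the two bounds proves (ii), with $c_1=\delta^2/8$. ∎
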